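# Controllability on Banach manifolds and its failure on non-normable Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajeh Salehani and Markina (2012) stated a Rashevsky–Chow theorem for regular connected manifolds modelled on convenient spaces: complete vector fields whose Lie algebra is dense in every tangent space have dense orbits. We show that this statement is false in that generality, with a counterexample on every non-normable Fréchet space. For connected Banach manifolds, where the result is known, we give a short proof that uses neither supporting cones nor commutators of flows. We also recover their application to the diffeomorphism group of the circle.

## 1 Introduction

A control system can move in directions that none of its controls provides, because switching between two motions produces a displacement along their Lie bracket. Rashevsky (1938) and Chow (1939) proved that, on a connected manifold of finite dimension, any state can be steered to any other once the brackets supply all directions.

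To describe the infinite-dimensional problem, let $\mathcal F$ be a family of smooth vector fields on a manifold $M$. We assume that each $X\in\mathcal F$ is *complete*, that is, has a smooth global flow $e^{tX}$. We write $\mathcal P$ for the group generated by these flows, $\mathcal P(x)$ for the orbit of $x$, and $\mathrm{Lie}_x\mathcal F$ for the space of values at $x$ of the Lie algebra generated by $\mathcal F$. The question is whether, for connected $M$,

$$\overline{\mathrm{Lie}_x\mathcal F}=T_xM\ \text{ for all }x\in M\quad\Longrightarrow\quad\overline{\mathcal P(x)}=M\ \text{ for all }x\in M.\tag{1}$$

Results of this form are due to Dudnikov and Samborski (1980) for Banach spaces and to Heintze and Liu (1999) for complete Hilbert manifolds. Kipka and Ledyaev (2014) obtained a version for manifolds modelled on smooth Banach spaces by means of nonsmooth analysis. Theorem 3.1 of Khajeh Salehani and Markina (2012) asserts (1) for all regular connected manifolds modelled on convenient spaces in the sense of Kriegl and Michor (1997).

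**That assertion is false, so it cannot be proved at full strength.** In Theorem 3.4 we construct complete vector fields on $\mathbb R^{\mathbb N}$ whose values fill every tangent space, and which have an orbit confined to a half-space. We deduce that (1) fails on every non-normable Fréchet space. We have not found this failure recorded in the literature. The construction was suggested by Klee's (1963) closed convex subset of $\mathbb R^{\mathbb N}$ without support points.

The argument of Khajeh Salehani and Markina tacitly assumes that the model space is a Banach space (Remark 3.5). We give a simpler proof of (1) in that case, with no further condition on the space and no regularity condition on $M$ (Theorem 3.1). Thus, for a Fréchet space $E$, implication (1) holds on all connected manifolds modelled on $E$ exactly when $E$ is normable. We do not classify the non-metrizable model spaces.

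The shortest earlier route to the Banach case known to us is the one outlined by Arguillère (2016, Section 2.3), which is also the plan followed by Khajeh Salehani and Markina. It has two ingredients: a proper closed set is touched somewhere by a solid cone, and every iterated bracket is the velocity of a curve in the orbit. We need neither.

- Instead of constructing a cone, we walk towards the target inside the orbit, always taking a nearly longest admissible step. Bounding the length of a step by the progress it makes is the idea behind the principles of Bishop and Phelps (1963) and Ekeland (1974). We do not invoke those principles. Continuity of the flows makes their partial order and nested closed sets unnecessary.
- Instead of expanding iterated commutators of flows, we conjugate the flows and differentiate once. This device comes from the orbit theorem of Sussmann (1973).

Section 2 contains the descent lemma. Section 3 contains the two theorems and closes with the application to $\mathrm{Diff}_0(S^1)$.

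## 2 Foundations: descent in a Banach space

All vector spaces are real and Hausdorff. A locally convex space is *convenient* if each closed, bounded, absolutely convex subset is the unit ball of a complete norm on its span. Every Fréchet space is convenient, and a normed space is convenient only if it is complete. We quote one classical result, which is needed only for Theorem 3.4(ii).

**Lemma 2.1** (Eidelheit 1936). For every non-normable Fréchet space $E$ there is a continuous open linear surjection $q:E\to\mathbb R^{\mathbb N}$, where $\mathbb R^{\mathbb N}$ has the product topology.

In the rest of this section, $\mathcal P$ is any group of homeomorphisms of a topological space $M$. We fix an open set $U\subset M$ and identify it, by a homeomorphism, with the open unit ball of a Banach space.

**Definition 2.2.** A *step* from $x\in U$ is a point $y\in U\cap\mathcal P(x)$ such that
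$$\|y-x\|<2\,(\|x\|-\|y\|).\tag{2}$$
Its *length* is $\|y-x\|$. Since (2) is strict, the length is positive.

**Lemma 2.3.** If there is a step from every nonzero point of $U$, then $0\in\overline{\mathcal P(x)}$ for every $x\in U$.

*Proof of Lemma 2.3.* We may assume $0\notin\mathcal P(x)$. Put $x_0=x$, and let $x_{n+1}$ be a step from $x_n$ whose length is at least half the supremum of the lengths of all steps from $x_n$. By (2), the norms $\|x_n\|$ decrease and
$$\sum_n\|x_{n+1}-x_n\|\le2\|x_0\|.$$
Hence $x_n$ converges to a point $a\in U\cap\overline{\mathcal P(x)}$.

Suppose $a\ne0$, and take $\Phi\in\mathcal P$ such that $\Phi(a)$ is a step from $a$. By continuity, $\Phi(x_n)$ is a step from $x_n$ for all large $n$. For these $n$,
$$\|\Phi(x_n)-x_n\|\le2\|x_{n+1}-x_n\|\longrightarrow0.$$
So $\Phi(a)=a$, although a step has positive length. Therefore $a=0$. Q.E.D.

## 3 Controllability

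We return to the notation of the Introduction.

**Theorem 3.1.** Let $M$ be a connected manifold modelled on a Banach space, and let $\mathcal F$ be a family of complete smooth vector fields on $M$. If $\mathrm{Lie}_x\mathcal F$ is dense in $T_xM$ at every point $x$, then every orbit of $\mathcal P$ is dense in $M$.

For $\Phi\in\mathcal P$ and a vector field $Z$, let $(\Phi^*Z)(x)=(d_x\Phi)^{-1}Z(\Phi(x))$. Put
$$V_x=\operatorname{span}\{(\Psi^*X)(x)\mid\Psi\in\mathcal P,\ X\in\mathcal F\}\subset T_xM.$$

**Lemma 3.2.** For any family $\mathcal F$ of complete smooth vector fields on a Banach manifold, and any point $x$:

(i) each $v\in V_x$ is the initial velocity of a smooth curve that starts at $x$ and lies in $\mathcal P(x)$;

(ii) $\mathrm{Lie}_x\mathcal F\subset\overline{V_x}$.

*Proof of Lemma 3.2.* (i) Write $v=\sum_{i=1}^kc_iY_i(x)$ with $Y_i=\Psi_i^*X_i$. The flow $e^{tY_i}=\Psi_i^{-1}\circ e^{tX_i}\circ\Psi_i$ lies in $\mathcal P$. So $t\mapsto e^{tc_1Y_1}\circ\dots\circ e^{tc_kY_k}(x)$ is the required curve.

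(ii) Let $\mathcal A$ be the vector space of smooth fields $Z$ with $Z(y)\in\overline{V_y}$ for all $y$. It contains $\mathcal F$. For $\Phi\in\mathcal P$, the identity $\Phi^*\Psi^*=(\Psi\circ\Phi)^*$ shows that the continuous map $(d_y\Phi)^{-1}$ sends $V_{\Phi(y)}$ into $V_y$. Hence $\Phi^*\mathcal A\subset\mathcal A$. For $X\in\mathcal F$ and $Z\in\mathcal A$ it follows that
$$[X,Z](y)=\frac d{dt}\Big|_{t=0}\big((e^{tX})^*Z\big)(y)\in\overline{V_y}.$$
So $\mathcal A$ contains all brackets $[X_1,[\dots,[X_{k-1},X_k]\dots]]$ of members of $\mathcal F$, and these span the Lie algebra generated by $\mathcal F$. Q.E.D.

*Proof of Theorem 3.1.* Let $U$ be any chart domain identified with the open unit ball, and let $0\ne a\in U$. By Lemma 3.2 there is a smooth curve $\gamma$ in $\mathcal P(a)$ with $\gamma(0)=a$ and $\|\dot\gamma(0)+a\|<\|a\|/3$. For small $t\in(0,1)$ we therefore have
$$\gamma(t)=(1-t)a+tw_t\in U,\qquad\|w_t\|<\|a\|/3.$$
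The triangle inequality gives
$$\|\gamma(t)-a\|<\tfrac43\,t\|a\|<2\,(\|a\|-\|\gamma(t)\|).$$
Thus $\gamma(t)$ is a step from $a$. By Lemma 2.3, the centre of $U$ belongs to $\overline{\mathcal P(x)}$ for every $x\in U$.

Now let $C$ be the closure of an orbit. It is $\mathcal P$-invariant, since $\mathcal P$ consists of homeomorphisms. Given $x\in C$, take a chart onto the open ball of radius $2$ centred at $x$. Each $b$ with $\|b-x\|<1$ is the centre of a unit ball that lies in this chart and contains $x$, so $b\in\overline{\mathcal P(x)}\subset C$. Hence $C$ is open as well as closed, and $C=M$. Q.E.D.

**Remark 3.3.** Completeness of the fields only simplifies the notation. The same proofs apply when $\mathcal P$ consists of the finite compositions of local flows, because these are diffeomorphisms between open sets.

We next show that "Banach" cannot be replaced by "convenient" in Theorem 3.1. A Fréchet space is a regular connected manifold modelled on a convenient space. Its topology also agrees with the $c^\infty$-topology of Kriegl and Michor, so the examples below do not depend on which of the two is used to define density.

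**Theorem 3.4.**

(i) On $M=\mathbb R^{\mathbb N}$ there is a family $\mathcal F$ of complete smooth vector fields such that $\{X(x)\mid X\in\mathcal F\}=T_xM$ for every $x$, while the orbit of $(2,2,\dots)$ lies in the half-space $\{x_1\ge1\}$.

(ii) On every non-normable Fréchet space there is a family of complete smooth vector fields whose values span a dense subspace at every point, and which has an orbit that is not dense.

*Proof of Theorem 3.4.* (i) Define polynomials $p_n=p_n(x_1,\dots,x_n)$ by
$$p_0=1,\qquad p_n=x_np_{n-1}-1\quad(n\ge1),$$
and put
$$B=\{x\in\mathbb R^{\mathbb N}\mid p_n(x)\ge0\text{ for all }n\}.$$
The set $B$ is closed, contains $(2,2,\dots)$, and lies in $\{x_1\ge1\}$. Since $p_n(x)=0$ forces $p_{n+1}(x)=-1$, we have
$$p_n>0\ \text{ on }B\ \text{ for all }n.\tag{3}$$

We construct two kinds of complete fields that preserve $B$. Each component of these fields, and of their flows, will be a smooth function of finitely many real variables. The fields and their flows are therefore smooth.

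*Fields giving all directions on $B$.* Let $e_n$ be the $n$th unit vector, and put
$$X_n=p_n\,e_n-x_{n+1}p_{n-1}\,e_{n+1}\qquad(n\ge1).$$
The derivative $X_np_m$ of $p_m$ along $X_n$ vanishes for $m<n$, and $X_np_n=p_{n-1}p_n$. Next,
$$X_np_{n+1}=-x_{n+1}p_{n-1}p_n+x_{n+1}X_np_n=0.$$
For $m>n+1$ we get $X_np_m=x_mX_np_{m-1}=0$ by induction.

For $c\in\mathbb R^{\mathbb N}$ let $Z_c=\sum_nc_nX_n$. At most two terms contribute to each component, and the computation above gives
$$Z_cp_n=c_np_{n-1}p_n.\tag{4}$$
The equation $\dot x=Z_c(x)$ reads
$$\dot x_1=c_1x_1-c_1,\qquad\dot x_n=(c_np_{n-1}-c_{n-1}p_{n-2})\,x_n-c_n\quad(n\ge2).$$
The $n$th equation is affine in $x_n$, with coefficients that are polynomials in $x_1,\dots,x_{n-1}$. Solving the equations in turn gives a unique solution for all time, with $x_n(t)$ depending smoothly on $t,x_1(0),\dots,x_n(0)$. So $Z_c$ is complete. By (4), along a solution,
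$$p_n(x(t))=p_n(x(0))\exp\Big(c_n\int_0^tp_{n-1}(x(s))\,ds\Big),$$
so the flow preserves $B$.

Given $x\in B$ and $v\in\mathbb R^{\mathbb N}$, the equation $Z_c(x)=v$ says
$$c_1p_1=v_1,\qquad c_np_n-c_{n-1}x_np_{n-2}=v_n\quad(n\ge2).$$
By (3) it can be solved recursively for $c$.

*Fields giving all directions off $B$.* Fix a bounded smooth function $h:\mathbb R\to\mathbb R$ that is positive on $(-\infty,0)$ and zero on $[0,\infty)$. For $n\ge1$ and $v\in\mathbb R^{\mathbb N}$ put
$$Y_{n,v}(x)=h(p_n(x))\,v.$$
Its flow is $x\mapsto x+s(t,x)v$, where
$$\dot s=h(p_n(x+sv)),\qquad s(0,x)=0.$$
This scalar equation has a bounded right-hand side that is smooth in $s,x_1,\dots,x_n$. So $Y_{n,v}$ is complete, and its flow fixes $B$ pointwise. If $x\notin B$, then $h(p_n(x))>0$ for some $n$, and $Y_{n,v}(x)$ runs through all of $\mathbb R^{\mathbb N}$ as $v$ does.

The family of all $Z_c$ and all $Y_{n,v}$ proves (i).

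(ii) Let $\mathcal G$ consist of the fields $X_n=Z_{e_n}$ and $Y_{n,v}$. The span $D_x$ of their values at $x$ is dense in $\mathbb R^{\mathbb N}$. Indeed, off $B$ it is the whole space, and on $B$ it contains the partial sums of every $Z_c(x)$.

Let $E$ be a non-normable Fréchet space, and take $q$ from Lemma 2.1. Each $X\in\mathcal G$ has all its values in a finite-dimensional subspace $L_X$, so $e^{tX}(x)-x\in L_X$ too. Choose a linear map $\sigma_X:L_X\to E$ with $q\circ\sigma_X=\mathrm{id}$. The smooth field $\sigma_X\circ X\circ q$ on $E$ has the smooth global flow
$$(t,y)\mapsto y+\sigma_X\big(e^{tX}(qy)-qy\big),$$
which $q$ carries to the flow of $X$.

Take these lifted fields together with the constant fields with values in $\ker q$. Their values at $y$ span $q^{-1}(D_{qy})$, which is dense because $q$ is open. All their flows preserve $q^{-1}(B)$, a nonempty closed proper subset of $E$. Q.E.D.

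**Remark 3.5.** The proof of Lemma 2.12 of Khajeh Salehani and Markina (2012) begins by choosing a bounded convex open neighbourhood of $0$. The Minkowski functional of its symmetric part is then a norm defining the topology, as in Kolmogorov's normability criterion. Among convenient spaces, this choice is therefore possible only in Banach spaces.

Their Corollary 3.2 says that a nonempty closed set must be the whole manifold if the velocities of curves in it are dense at each of its points. This also fails: every vector at every point of $B$ is the velocity of a curve in $B$.

Their application, although it concerns a non-normable manifold, is correct. It can be recovered by passing to Banach manifolds of diffeomorphisms, much as Arguillère and Trélat (2014) work with diffeomorphisms of Sobolev class.

**Example 3.6.** Let $M=\mathrm{Diff}_0(S^1)$ be the group of smooth orientation-preserving diffeomorphisms of the circle. For a trigonometric polynomial $f$, put $X_f(\phi)=f\circ\phi$, and let
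$$\mathcal F=\{X_f\mid f=\cos\theta,\ \sin\theta,\ \cos2\theta,\ \sin2\theta\}.$$
We show that every orbit is dense in the $C^\infty$ topology. The same then holds for any larger family.

For $k\ge1$, let $M_k$ be the set of orientation-preserving $C^k$ diffeomorphisms of $S^1$. These are the maps $\theta\mapsto\theta+u(\theta)$ modulo $2\pi$, with $u\in C^k(S^1,\mathbb R)$ and $u'>-1$. So $M_k$ is a connected Banach manifold. Each $X_f$ is smooth on $M_k$, because sine and cosine are given by convergent power series on the Banach algebra $C^k(S^1,\mathbb R)$. Its flow is $\phi\mapsto e^{tf\partial_\theta}\circ\phi$.

We have $[X_f,X_g]=X_{fg'-gf'}$. After complexification this gives
$$[X_{e^{in\theta}},X_{e^{im\theta}}]=i(m-n)\,X_{e^{i(m+n)\theta}}.$$
The frequencies $\pm1,\pm2$ therefore generate all frequencies, and
$$\mathrm{Lie}_\phi\mathcal F=\{f\circ\phi\mid f\text{ a trigonometric polynomial}\}.$$
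This space is dense in $T_\phi M_k=C^k(S^1,\mathbb R)$, since trigonometric polynomials are dense there and composition with $\phi$ is an automorphism of that Banach space.

By Theorem 3.1, the orbit of any $\phi\in M$ is dense in $M_k$. This orbit lies in $M$ and does not depend on $k$. It is thus dense in $M$ for every $C^k$ topology, and hence for the $C^\infty$ topology.
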